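\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\fH}{\mathfrak H}
\newcommand{\MD}{\mathsf D}
\newcommand{\sA}{\mathsf A}
\newcommand{\bH}{\mathbf H}
\newcommand{\bN}{\mathbf N}
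\newcommand{\bn}{\mathbf n}
\newcommand{\bP}{\mathbf P}
\newcommand{\bR}{\mathbf R}
\newcommand{\br}{\mathbf r}
\newcommand{\bF}{\mathbf F}
\newcommand{\wha}{\widehat\alpha}
\newcommand{\ba}{\bar\alpha}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Markov Equilibria for Time-Inconsistent Hypoelliptic Diffusions:\\
Convergence of Grid Games and\\ Sharp Bracket Conditions for Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study time-inconsistent control of degenerate diffusions in which the action may move components of the state that carry no noise. The coefficients are smooth and bounded, the volatility is uncontrolled, the Hamiltonian is strongly concave, and the equilibrium action is interior. In place of ellipticity we impose a uniform H\"ormander condition, with weight one for the noise fields and weight two for the closed-loop drift. We allow brackets of weight up to three if preferences depend only on the current date, as under non-exponential discounting, and up to two for the general criterion of Bj\"ork--Khapko--Murgoci. If these conditions hold at the terminal time, a unique smooth equilibrium exists on an interval ending at that time. On compact subintervals, the sample-and-hold games with small mesh have unique Markov equilibria, which converge at first order with all spatial derivatives. For this we require that constant actions also satisfy the bracket condition, or else add noise of the size of the mesh. The results follow from one stability estimate, for which both thresholds are sharp: with one more unit of weight, there are examples in which it fails with any finite loss of derivatives. An application is consumption and saving with a riskless asset and diffusive income.
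\end{abstract}

\section{Introduction}

\subsection{Motivation and the role of noise}

Since Strotz \cite{Strotz}, a decision maker whose preferences change has been modeled as a sequence of players. In discrete time the game is solved by backward induction \cite{BM}. In continuous time one uses the extended HJB system of Ekeland--Lazrak \cite{EL}, Yong \cite{Yong} and Bj\"ork--Khapko--Murgoci (BKM) \cite{BKM}. The basic questions are whether this system has a solution, whether the solution is unique, and whether it is the limit of the discrete games.

Most general answers assume that the action works only in directions that are directly exposed to noise. Many standard models lack this property. In the consumption--saving problem with diffusive income \cite{AHLLM},
\begin{equation}\label{eq:intro-model}
 \dd X^1_s=(\varrho X^1_s+X^2_s-a_s)\dd s,\qquad
 \dd X^2_s=b_2(X^2_s)\dd s+\varsigma(X^2_s)\dd W_s,
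\end{equation}
consumption $a$ acts on wealth $X^1$, while the noise acts on income $X^2$. This matters under time inconsistency. The marginal value of wealth then contains derivatives of the later consumption rules \cite{HL}, so each backward step costs a derivative in wealth. The noise reaches that variable only through the drift.

We ask how indirectly the noise may reach the controlled variables. The following count suggests the answer. Suppose that the state space is spanned by Lie brackets of weight at most $k$. Over a time $\tau$, the diffusion then absorbs one derivative at the price $\tau^{-k/2}$. This derivative is multiplied by the marginal value, to the current self, of an action taken $\tau$ later. The later self's own marginal value is zero, so the factor measures how far the two selves disagree. It has size $\tau$ if preferences change only with the date, and size $\tau^{1/2}$ if they follow the state. The product is integrable exactly when $k\le3$ in the first case and $k\le2$ in the second.

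\subsection{Relation to the literature and contributions}

Our starting point is Desmettre \cite{Des}. For uniformly elliptic diffusions with controlled volatility, that paper proves first-order convergence of sample-and-hold equilibria to a given smooth continuous equilibrium. Its key observation is that the discrete first-order condition makes the frozen feedback correction nilpotent. We take from it the discretization and the idea of using the exact discrete optimality condition. Here we quantify the cancellation along trajectories and use it to dispense with ellipticity. Since our volatility is uncontrolled, our results do not contain those of \cite{Des}.

Under uniform ellipticity, the equilibrium HJB equation is solved by Yong \cite{Yong} for uncontrolled volatility. With controlled volatility, Lei--Pun \cite{LP} obtain local well-posedness, and L\"u--Ma--Wang \cite{LMW1} obtain global well-posedness for date-dependent costs. The BSDE approach of Hern\'andez--Possama\"i \cite{HP} takes the controlled drift in the range of the volatility. For deterministic dynamics, \cite{EL} states a local existence theorem for analytic data.

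The closest work on degenerate diffusions is L\"u--Ma--Wang \cite{LMW2}. They show that continuous equilibria can fail to exist or to be unique, and they construct set-valued solutions in general. They obtain continuous equilibria when the diffusion is elliptic outside a closed set on which drift and diffusion both vanish, and they give further sufficient conditions for uniqueness. The diffusion \eqref{eq:intro-model} is nowhere elliptic.

We work with smooth data, strongly concave Hamiltonians and interior actions, and with the bracket weights found above. Theorem~\ref{thm:main} gives existence and uniqueness of a smooth equilibrium near the terminal time, a continuation criterion, and first-order convergence of the grid games in every $C^m$ norm. The grid games must satisfy the one-step condition \eqref{eq:grid-condition}. The continuous equilibrium is constructed from these games. All this is deduced from a stability estimate around approximate equilibria, Theorem~\ref{thm:stability}, which holds on any horizon. Theorem~\ref{thm:sharp} shows, for both classes of preferences, that this estimate becomes false if one more unit of weight is allowed. Corollary~\ref{cor:saving} treats \eqref{eq:intro-model}.

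The analytic background is H\"ormander's condition \cite{Hor} and the small-time estimates of Kusuoka--Stroock \cite{KS}. Comparing the Malliavin matrix of a scheme with that of a diffusion is an idea of Bally--Talay \cite{BT}; see also Rey \cite{Rey}. A bracket condition that depends on the unknown solution appears in \cite{CPP}. The proof of sharpness tests the equation against growing modes, in the manner of the Lax--Mizohata theorem; see \cite{Met} for nonlinear versions of that argument.

\section{Continuous and discrete equilibrium problems}

\subsection{The continuous problem}

Fix $T<\infty$. Actions take values in $A\subset\R^{d'}$, and the state in $\R^d$ follows
\begin{equation}\label{eq:sde}
 \dd X_s=b(s,X_s,a_s)\dd s+\sum_{\mu=1}^q\sigma_\mu(s,X_s)\dd W^\mu_s .
\end{equation}
Let $L^a$ be its generator for a fixed action. The self at $(t,x)$ has the objective
\[
 J(t,x;\alpha)=\E_{t,x}\Bigl[\int_t^T r(s,X_s,a_s;t,x)\dd s+F(X_T;t,x)\Bigr]
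 +G\bigl(t,x,\E_{t,x}[X_T]\bigr).
\]
We write $\theta=(\bar t,\bar x)$ for the reference parameter of $r$ and $F$, and $z$ for the last argument of $G$. The criterion is \emph{date-dependent} if $G=0$ and $r,F$ do not depend on $\bar x$. Put
\[
 \kappa=3\quad\text{for a date-dependent criterion},\qquad \kappa=2\quad\text{otherwise}.
\]

The symbol $\norm\cdot_m$ denotes the norm of $C_b^m(\R^d)$, and $C_b^\infty$ consists of the functions that are bounded together with all their derivatives. A \emph{smooth feedback} on $[S,T]$ is a map $\alpha\in C_b^\infty([S,T]\times\R^d;A)$. With the $\R^{1+d}$-valued data $\br=(r,0)$ and $\bF(x;\theta)=(F(x;\theta),x)$, its continuation pair is
\[
 U^\alpha(t,x;\theta)=(f,g)=\E_{t,x}\Bigl[\int_t^T\br(s,X_s,\alpha(s,X_s);\theta)\dd s+\bF(X_T;\theta)\Bigr].
\]
Under the standing assumptions below, differentiation of the stochastic flow shows that $U^\alpha$ is smooth, that $D_xU^\alpha\in C_b^\infty$, and that
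\begin{equation}\label{eq:kolmogorov}
 (\partial_t+L^{\alpha})U^\alpha+\br(t,x,\alpha;\theta)=0,\qquad U^\alpha(T)=\bF.
\end{equation}
Here and below, $D_x$ acts with $\theta$ fixed. Define
\begin{align*}
 \bH^\alpha(t,x,a;\theta)&=D_xU^\alpha(t,x;\theta)\,b(t,x,a)+\br(t,x,a;\theta),\\
 w^\alpha(t,x)&=\bigl(1,D_zG(t,x,g(t,x))\bigr),\\
 \cH^\alpha(t,x,a)&=w^\alpha(t,x)\cdot\bH^\alpha(t,x,a;t,x).
\end{align*}

\begin{definition}[Classical equilibrium]
A \emph{classical equilibrium} on $[S,T]$ is a smooth feedback $\alpha$ such that $\alpha(t,x)$ maximizes $\cH^\alpha(t,x,\cdot)$ over $A$ for all $(t,x)$.
\end{definition}

By It\^o's formula and \eqref{eq:kolmogorov}, using a control $(a_s)$ on $[t,t+\epsilon]$ and $\alpha$ afterwards changes $J(t,x;\alpha)$ by
\[
 \E\int_t^{t+\epsilon}\bigl[\cH^\alpha(t,x,a_s)-\cH^\alpha(t,x,\alpha(t,x))\bigr]\dd s+O(\epsilon^{3/2}).
\]
Hence the classical equilibria are exactly the smooth feedbacks that are equilibria in the sense of \cite{BKM}.

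\subsection{Weighted brackets and regular feedbacks}

Write $[Y,Z]=(DZ)Y-(DY)Z$. For a smooth feedback $\alpha$, let
\[
 \sigma_0(t,x)=b(t,x,\alpha(t,x))-\tfrac12\sum_{\mu=1}^q(D\sigma_\mu)\sigma_\mu(t,x).
\]
The lists $\cV_k$ of brackets of weight at most $k$ are given by $\cV_0=\varnothing$, $\cV_1=\{\sigma_1,\dots,\sigma_q\}$ and
\[
 \cV_{k+1}=\cV_k\cup\{[\sigma_\mu,Y]:\mu\ge1,\ Y\in\cV_k\}\cup\{\partial_tY+[\sigma_0,Y]:Y\in\cV_{k-1}\}.
\]
Thus $\cV_3$ consists of the fields $\sigma_\nu$, $[\sigma_\mu,\sigma_\nu]$, $[\sigma_\iota,[\sigma_\mu,\sigma_\nu]]$ and $\partial_t\sigma_\nu+[\sigma_0,\sigma_\nu]$. Only the last of these depend on $\alpha$. We say that $\alpha$ satisfies $(\mathrm B_k)$ with constant $\lambda$ if
\begin{equation}\tag{$\mathrm B_k$}
 \sum_{Y\in\cV_k}(\xi\cdot Y(t,x))^2\ge\lambda|\xi|^2\qquad\text{for all }(t,x)\text{ and }\xi\in\R^d .
\end{equation}
Uniform ellipticity is $(\mathrm B_1)$.

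\begin{definition}[Regular feedback]\label{def:regular}
A smooth feedback $\alpha$ on $[S,T]$ is \emph{$\lambda$-regular} if it satisfies $(\mathrm B_\kappa)$ with constant $\lambda$ and, for all $(t,x)$ and $a\in A$,
\[
 \operatorname{dist}(\alpha(t,x),\partial A)\ge\lambda,\qquad -D_a^2\cH^\alpha(t,x,a)\ge\lambda I .
\]
It is \emph{regular} if this holds for some $\lambda>0$.
\end{definition}

\subsection{Standing assumptions}

\begin{assumption}[H1: control set]
The set $A$ is compact and convex and has nonempty interior.
\end{assumption}

\begin{assumption}[H2: smooth data]
The functions $F$ and $G$ are smooth, and $b$, $\sigma_\mu$, $r$, $D_xF$, $D_zG$ belong to $C_b^\infty$ in all their variables. After a cutoff outside a neighborhood of $A$, we regard $b$ and $r$ as defined for all $a\in\R^{d'}$.
\end{assumption}

The function $\cH(T,x,a)$ does not depend on the feedback. The next assumption is therefore a condition on the data alone.

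\begin{assumption}[H3: regularity at the terminal time]
For some $\lambda>0$ we have $-D_a^2\cH(T,x,a)\ge\lambda I$ on $\R^d\times A$, the maximizer $\alpha_T(x)$ has distance at least $\lambda$ from $\partial A$, and the feedback $(t,x)\mapsto\alpha_T(x)$ satisfies the inequality $(\mathrm B_\kappa)$ at $t=T$.
\end{assumption}

\subsection{The sample-and-hold game}

Let $h=(T-S)/N$ and $t_i=S+ih$. We allow an additional independent noise $\varepsilon\dd W'$ in \eqref{eq:sde}, where $W'$ is a $d$-dimensional Brownian motion and $0\le\varepsilon\le1$. For $\varepsilon=0$ the discretization is that of \cite{Des}.

Player $i$ observes $X_{t_i}=x$ and holds an action $a$ until $t_{i+1}$. Starting from $U_N=\bF$, set
\begin{align*}
 \Phi_i(x,a;\theta)=(\Phi_i^f,\Phi_i^g)&=\E\Bigl[\int_{t_i}^{t_{i+1}}\br(s,X_s,a;\theta)\dd s+U_{i+1}(X_{t_{i+1}};\theta)\Bigr],\\
 Q_i(x,a)&=\Phi_i^f(x,a;t_i,x)+G(t_i,x,\Phi_i^g(x,a)),\\
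 U_i(x;\theta)=(f_i,g_i)&=\Phi_i(x,\alpha_i(x);\theta).
\end{align*}
Then $Q_i$ is the payoff of player $i$, given the later rules. The rules $(\alpha_i)$ form a \emph{Markov subgame-perfect equilibrium} if $\alpha_i(x)$ maximizes $Q_i(x,\cdot)$ for all $i$ and $x$. The values are $V_i(x)=Q_i(x,\alpha_i(x))$.

The feedback is switched off within a step. To make a single step smoothing, we require that
\begin{equation}\label{eq:grid-condition}
 \text{every constant feedback satisfies $(\mathrm B_3)$ with constant $\lambda$,}\quad\text{or}\quad\varepsilon\ge h .
\end{equation}
If $\kappa=2$, the first alternative holds as soon as some feedback is $\lambda$-regular.

\subsection{Main theorems}

\begin{theorem}[Existence, uniqueness and convergence]\label{thm:main}
Suppose that \textup{H1--H3} hold. There are an interval $I$, equal to $[0,T]$ or to $(S_*,T]$ with $0\le S_*<T$, and a map $\wha:I\times\R^d\to A$ with the following properties. Let $S\in I$, $S<T$.
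\begin{enumerate}[label=\textup{(\roman*)}]
\item The map $\wha$ is a regular classical equilibrium on $[S,T]$, and there is no other classical equilibrium on $[S,T]$.
\item Let $\wha$ be $\lambda$-regular on $[S,T]$. If \eqref{eq:grid-condition} holds and $h+\varepsilon^2$ is small enough, the grid game on $[S,T]$ has a unique Markov subgame-perfect equilibrium. For every $m$ there is $C_m$, independent of $h$ and $\varepsilon$, such that
\[
 \max_{i<N}\Bigl(\norm{\alpha_i-\wha(t_i)}_m+\norm{V_i-J(t_i,\cdot\,;\wha)}_m\Bigr)\le C_m(h+\varepsilon^2).
\]
\item The interval $I$ contains every $[S',T]$ that carries a regular classical equilibrium. If $I\ne[0,T]$, then either the best constant $\lambda$ on $[S,T]$ tends to zero as $S\downarrow S_*$, or some derivative of $\wha$ of order at most eight is unbounded on $I\times\R^d$.
\end{enumerate}
\end{theorem}

For a smooth feedback $\ba$ on $[S,T]$, define the residuals
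\[
 \eta_m=\sup_{S\le t\le T}\norm{D_a\cH^{\ba}(t,\cdot,\ba(t,\cdot))}_m .
\]
Let $M_k$ bound $b,\sigma_\mu,r,D_xF,D_zG,\ba$ and their derivatives up to order $k$. A constant is \emph{structural} if it depends only on $\lambda$, $T$, $A$, the dimensions and $M_8$. In particular it does not depend on $S$, $h$ or $\varepsilon$.

\begin{theorem}[Stability]\label{thm:stability}
Suppose that \textup{H1} and \textup{H2} hold, and let $\ba$ be $\lambda$-regular on $[S,T]$. There are a structural $\eta_*>0$ and constants $C_m$, $m\ge2$, which depend in addition only on $m$ and $M_{m+6}$, with the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If \eqref{eq:grid-condition} holds and $\eta_2+h+\varepsilon^2\le\eta_*$, the grid game has a unique Markov subgame-perfect equilibrium, and
\[
 \max_{i<N}\Bigl(\norm{\alpha_i-\ba(t_i)}_m+\norm{V_i-J(t_i,\cdot\,;\ba)}_m\Bigr)\le C_m(\eta_m+h+\varepsilon^2).
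\]
\item If $\eta_2<\eta_*$, there is a regular classical equilibrium $\wha$ on $[S,T]$ with
$\sup_t\norm{\wha(t)-\ba(t)}_m\le C_m\eta_m$.
\end{enumerate}
\end{theorem}

A regular equilibrium has small residual for nearby data. It therefore persists under small smooth perturbations, whatever the horizon, provided that the value of $\kappa$ is preserved.

\begin{theorem}[Sharpness]\label{thm:sharp}
For each $\kappa\in\{2,3\}$ there is a problem in $\R^3$ with the following properties. Its data satisfy \textup{H1} and \textup{H2} and are $2\pi$-periodic in the state. We have $G=0$, and the criterion is date-dependent if $\kappa=3$. Every smooth feedback satisfies $D_a^2\cH=-1$ and $(\mathrm B_{\kappa+1})$, with a common constant. For $F=0$, the feedback $\ba=0$ is an interior classical equilibrium.

Nevertheless, for all integers $\ell\ge1$ and $m\ge4\ell+29$ there are smooth periodic terminal payoffs $F_n(x)$ with $\norm{F_n}_{m+\ell}\to0$ and
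\[
 \inf\Bigl\{\sup_t\norm{\alpha(t)}_m:\ \alpha\text{ is a periodic classical equilibrium for $F_n$ on }[T-n^{-1/4},T]\Bigr\}\to\infty,
\]
where $\inf\varnothing=\infty$. Consequently, Theorem~\ref{thm:stability} is false if $(\mathrm B_{\kappa+1})$ replaces the bracket conditions in Definition~\ref{def:regular} and \eqref{eq:grid-condition}.
\end{theorem}

\begin{remark}[Scope]
We do not claim that $I=[0,T]$ in general, and uniqueness in continuous time is among smooth feedbacks. Theorem~\ref{thm:sharp} concerns stability; it does not exhibit a single problem without an equilibrium. Its examples use brackets of noise fields. We do not decide whether the drift brackets of weight three alone can be admitted for the general criterion.
\end{remark}

\subsection{Consumption and saving}

Consider \eqref{eq:intro-model} with $b_2,\varsigma\in C_b^\infty$, $\inf\varsigma>0$, no borrowing constraint, and
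\[
 J=\E_{t,x}\Bigl[\int_t^T\mathcal D(s-t)u(a_s)\dd s+\mathcal D(T-t)B(X_T^1)\Bigr].
\]
Let $A$ be a compact interval, let $u$ be smooth with $u''<0$ near $A$, and let $\mathcal D$ be any smooth discount function with $\mathcal D(0)=1$. Assume that $B'\in C_b^\infty$ takes values in a compact subset of $u'(\operatorname{int}A)$. We use the coordinates
\[
 \tilde x_1=e^{\varrho(T-t)}x_1+\phi(t)x_2,\qquad \tilde x_2=x_2,\qquad \phi(t)=\int_t^Te^{\varrho(T-s)}\dd s .
\]

\begin{corollary}\label{cor:saving}
In these coordinates Theorem~\ref{thm:main} applies, and one may take $\varepsilon=0$. Condition $(\mathrm B_3)$ means that the marginal propensity to consume out of income stays away from one:
\[
 \inf|1-\partial_{x_2}\alpha|>0 .
\]
Let moreover $B(x_1)=cx_1+\epsilon B_0(x_1)$, where $B_0'\in C_b^\infty$ and $c\mathcal D(s)e^{\varrho s}\in u'(\operatorname{int}A)$ for $0\le s\le T$. Then $I=[0,T]$ for all small $\epsilon$.
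\end{corollary}

\begin{proof}
The new drift is $(-e^{\varrho(T-t)}a,0)+b_2\,(\phi,1)$ and the noise field is $\sigma_1=\varsigma\,(\phi,1)$, so H2 holds. Up to a bounded multiple of $\sigma_1$,
\[
 \partial_t\sigma_1+[\sigma_0,\sigma_1]=-\varsigma\,e^{\varrho(T-t)}\,(1-\partial_{x_2}\alpha,\,0),
\]
where $\partial_{x_2}$ is taken at fixed wealth $x_1$. This identifies $(\mathrm B_3)$. The condition holds for constant feedbacks, and at $t=T$ for $\alpha_T=(u')^{-1}(B'(x_1))$. Since $D_a^2\cH=u''$, we obtain H3 and \eqref{eq:grid-condition}.

For the last claim, define $\ba(t)$ by $u'(\ba(t))=c\mathcal D(T-t)e^{\varrho(T-t)}$. It is regular on $[0,T]$. Its residual is $-\epsilon\,\mathcal D(T-t)e^{\varrho(T-t)}\E_{t,x}[B_0'(X_T^1)]$, so $\eta_2=O(\epsilon)$. Apply Theorem~\ref{thm:stability}(ii).
\end{proof}

\section{Mesh-uniform integration by parts}\label{sec:ibp}

In Sections~\ref{sec:ibp}--\ref{sec:cancellation}, $\ba$ is $\lambda$-regular and \eqref{eq:grid-condition} holds. We first show that the sample-and-hold process absorbs a derivative at the same price as a diffusion, even over a single step.

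\subsection{Notation and variational equations}

We write $Z=O_*(c)$ if $\norm Z_{L^p}\le C_pc$ for all $p<\infty$. The letter $\Lambda$ denotes a positive random variable that is $O_*(1)$ and may change from line to line. In this section the $C_p$ depend only on $p$ and structural quantities.

We append the constant fields $\varepsilon e_1,\dots,\varepsilon e_d$ to the $\sigma_\mu$, and $W'$ to $W$. This leaves $\sigma_0$ unchanged and only enlarges the lists $\cV_k$. The symbols $L^a$ and $U^{\ba}$ keep their original meaning.

Fix $i$ and rules $\alpha_j\in C_b^\infty(\R^d;A)$ for $i<j<N$, and put
\[
 \delta_j=\alpha_j-\ba(t_j).
\]
Assume that $\norm{\delta_j}_2\le1$. Let $X=X^{i,x,a}$ start from $x$ at $t_i$, with action $a$ on the first step and $\alpha_j(X_{t_j})$ on step $j>i$. Every derivative of $X$, in $(x,a)$ or in the Malliavin sense, solves an equation of the form
\begin{equation}\label{eq:variation}
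 \dd Y_s=\bigl(D_xb\,Y_s+D_ab\,D\alpha_j(X_{t_j})Y_{t_j}+\phi_s\bigr)\dd s
 +\sum_\mu\bigl(D\sigma_\mu Y_s+\psi^\mu_s\bigr)\dd W_s^\mu
\end{equation}
on $[t_j,t_{j+1})$, with the convention $D\alpha_i=0$. If $Y$ vanishes before time $v$, the Burkholder and Gronwall inequalities give, for $p\ge2$,
\begin{equation}\label{eq:gronwall}
 \sup_{v\le s\le v'}\norm{Y_s}_{L^p}\le C_p\Bigl(\norm{Y_v}_{L^p}+\int_v^{v'}\norm{\phi_s}_{L^p}\dd s+\Bigl(\int_v^{v'}\norm{\psi_s}_{L^p}^2\dd s\Bigr)^{1/2}\Bigr).
\end{equation}

Let $\MD$ be the Malliavin derivative, $\fH$ the underlying $L^2$ space, and $\norm\cdot_{1,p}$ the norm of $\mathbb D^{1,p}$. Besides the chain rule and the differentiability of solutions of SDEs, we use three facts from \cite[Proposition~1.3.1, Lemmas~2.1.6 and~2.3.1]{Nua}.
\begin{enumerate}[label=(M\arabic*)]
\item Every $\pi\in\mathbb D^{1,2}(\fH)$ is in the domain of the adjoint $\MD^*$, and $\norm{\MD^*\pi}_{L^2}\le\norm\pi_{1,2}$.
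\item Let the entries of a random matrix $\mathcal C$ lie in every $\mathbb D^{1,p}$, and let $\mathcal C^{-1}$ have all moments. Then $\mathcal C^{-1}$ lies in every $\mathbb D^{1,p}$, and $\MD\mathcal C^{-1}=-\mathcal C^{-1}(\MD\mathcal C)\mathcal C^{-1}$.
\item Let $\mathcal C=O_*(1)$ be symmetric and nonnegative, with $(\xi\cdot\mathcal C\xi)^{-1}=O_*(1)$ uniformly in deterministic unit vectors $\xi$. Then $\mathcal C^{-1}=O_*(1)$.
\end{enumerate}

\subsection{From the diffusion to the grid process}

Given $(t,x)$ and $0<\tau\le T-t$, define a Euclidean norm by
\[
 |\xi|_\tau^2=\tau\sum_\nu(\xi\cdot\sigma_\nu(t,x))^2+\tau^2\sum_{\mu,\nu}(\xi\cdot[\sigma_\mu,\sigma_\nu](t,x))^2+\tau^3|\xi|^2 .
\]
The next lemma is an estimate of Kusuoka--Stroock type. We need it for drifts that are only $C^1$-close to a smooth one, and we prove it in Appendix~\ref{app:brackets}.

\begin{lemma}[Bracket estimate]\label{lem:brackets}
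Let $\bar b(s,x)$ be the drift under $\ba$, or under a constant feedback that satisfies $(\mathrm B_3)$ with constant $\lambda$. There is a structural $\rho_0>0$ with the following property. Let $\beta$ be of class $C_b^\infty$ on each grid interval, with $\sup_s\norm{\beta(s)-\bar b(s)}_1\le\rho_0$. Let $\widetilde X$ be the diffusion with drift $\beta$ and noise fields $\sigma_\mu$ started from $(t,x)$, and let $K_s$ be the inverse of its Jacobian. Then almost surely, for all $\xi$,
\[
 \Lambda^{-1}|\xi|_\tau\le\Bigl(\int_t^{t+\tau}\sum_\nu\bigl(\xi\cdot K_s\sigma_\nu(s,\widetilde X_s)\bigr)^2\dd s\Bigr)^{1/2}\le\Lambda|\xi|_\tau .
\]
\end{lemma}

\begin{proposition}[Integration by parts]\label{prop:ibp}
There are structural $\rho\in(0,1]$ and $C$ with the following property. Let $h\le\rho$ and $\norm{\delta_j}_2\le\rho$ for $j>i$. Then for all $k>i$, $\varphi\in C_b^1(\R^d)$ and $Z\in\mathbb D^{1,4}$,
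\[
 \bigl|\E[D\varphi(X_{t_k})Z]\bigr|\le C(t_k-t_i)^{-\kappa/2}\norm\varphi_0\norm Z_{1,4}.
\]
\end{proposition}

\begin{proof}
Put $\tau=t_k-t_i\ge h$, and form $|\cdot|_\tau$ at $(t_i,x)$.

\emph{Step 1: a comparison diffusion.}
On step $j>i$ let $\beta(s,y)=b(s,y,\alpha_j(y))$. On step $i$ let $\beta(s,y)=b(s,y,\ba(t_i,y))$. For small $\rho$, Lemma~\ref{lem:brackets} applies, and $\norm{\beta(s)}_2\le C$. For $t_i\le v\le t_k$ define
\[
 \cA^\nu_v=K_{t_k}\MD^\nu_vX_{t_k},\qquad
 \widetilde\cA^\nu_v=K_{t_k}\MD^\nu_v\widetilde X_{t_k}=K_v\sigma_\nu(v,\widetilde X_v).
\]

The drift of $X$ differs from $\beta(s,X_s)$ by $O(1)$ on the first step and by $O_*(\sqrt h)$ afterwards. Hence $X_s-\widetilde X_s=O_*(h+\tau\sqrt h)=O_*(\sqrt{h\tau})$ for $s\le t_k$.

Now let $Y=\MD_v^\nu X$. Its drift in \eqref{eq:variation} differs from $D\beta(s,\widetilde X_s)Y_s$ by $O_*(1)$ on the step containing $v$. On later steps the difference is $O_*(\sqrt h)$, because $Y_s-Y_{t_j}$, $X_s-\widetilde X_s$ and $X_{t_j}-\widetilde X_s$ are of that size and $\norm{\alpha_j}_2\le C$. Replacing $X$ by $\widetilde X$ in its initial value and its diffusion coefficients costs $O_*(\sqrt{h\tau})$. Gronwall's inequality gives $\MD_vX_{t_k}-\MD_v\widetilde X_{t_k}=O_*(\sqrt{h\tau})$. Thus, with $\vartheta=(h/\tau)^{1/2}\le1$,
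\begin{equation}\label{eq:A-compare}
 \norm{\cA-\widetilde\cA}_{\fH}\le\Lambda_1\vartheta\,\tau^{3/2}.
\end{equation}

\emph{Step 2: nondegeneracy.}
Let $\mathfrak s=\min_{|\xi|=1}\norm{\xi\cdot\cA}_\fH$. By Lemma~\ref{lem:brackets} and \eqref{eq:A-compare},
\[
 \mathfrak s\ge(\Lambda_2^{-1}-\Lambda_1\vartheta)\tau^{3/2}.
\]
A second bound comes from the last step. Given the past at $t_{k-1}$, the process $X$ is a diffusion with a constant action on that step. If $O_v$ is its Jacobian, then $\cA_v^\nu=K_{t_k}O_{t_k}O_v^{-1}\sigma_\nu(v,X_v)$ for $v>t_{k-1}$. These three matrices and their inverses are $O_*(1)$, uniformly over the step. Under the first alternative in \eqref{eq:grid-condition}, apply Lemma~\ref{lem:brackets} conditionally. Under the second, keep only the fields $\varepsilon e_l$. In either case
\[
 \mathfrak s\ge\Lambda_3^{-1}h^{3/2}=\Lambda_3^{-1}\vartheta^3\tau^{3/2}.
\]

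Use the first bound on the event $\{2\Lambda_1\Lambda_2\vartheta\le1\}$ and the second on its complement. This gives
\[
 \tau^{3/2}/\mathfrak s\le2\Lambda_2+\Lambda_3(2\Lambda_1\Lambda_2)^3=O_*(1).
\]
By Lemma~\ref{lem:brackets} and \eqref{eq:A-compare}, we now have $|\xi|_\tau\le\Lambda(\norm{\xi\cdot\cA}_\fH+\tau^{3/2}|\xi|)\le\Lambda\norm{\xi\cdot\cA}_\fH$. The same two inputs give an upper bound, so
\begin{equation}\label{eq:A-two-sided}
 \Lambda^{-1}|\xi|_\tau\le\norm{\xi\cdot\cA}_\fH\le\Lambda|\xi|_\tau\qquad\text{for all }\xi .
\end{equation}

\emph{Step 3: the derivative of $\cA$.}
The process $\MD_s^\mu\MD_v^\nu X$ solves \eqref{eq:variation} after time $s\vee v$, with forcing $O_*(1)$. For $s<v$, its initial value is $D\sigma_\nu(v,X_v)\MD_s^\mu X_v$. Similarly, $\MD_s^\mu K$ solves a linear equation with forcing $O_*(1)$ and initial value $-K_sD\sigma_\mu(s,\widetilde X_s)$. With all fields evaluated at $(t_i,x)$, and up to errors $O_*(\sqrt\tau)$, we therefore have
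\begin{gather*}
 K_{t_k}\simeq I,\qquad \MD^\nu_vX_{t_k}\simeq\sigma_\nu,\qquad \MD_s^\mu K_{t_k}\simeq-D\sigma_\mu,\\
 \MD_s^\mu\MD_v^\nu X_{t_k}\simeq(D\sigma_\nu)\sigma_\mu\mathbf 1_{s<v}+(D\sigma_\mu)\sigma_\nu\mathbf 1_{v<s}.
\end{gather*}
The product rule gives $\MD_s^\mu\cA_v^\nu=[\sigma_\mu,\sigma_\nu]\mathbf 1_{s<v}+O_*(\sqrt\tau)$ on $[t_i,t_k]^2$. Hence
\begin{equation}\label{eq:DA}
 \norm{\xi\cdot\MD\cA}_{\fH\otimes\fH}\le\Lambda|\xi|_\tau .
\end{equation}

\emph{Step 4: the weight.}
Let $\mathsf N$ be the deterministic positive definite matrix with $|\xi|_\tau=|\mathsf N\xi|$. Then $|\mathsf N^{-1}|\le C\tau^{-\kappa/2}$. This is clear for $\kappa=3$, and follows from $(\mathrm B_2)$ for $\kappa=2$.

Regard $\cB=\mathsf N^{-1}\cA$ as a map from $\fH$ to $\R^d$. By \eqref{eq:A-two-sided} and \eqref{eq:DA}, the quantities $\cB$, $\MD\cB$ and $(\cB\cB^*)^{-1}$ are $O_*(1)$. For a unit vector $e$ put
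\[
 \pi=\cB^*(\cB\cB^*)^{-1}\mathsf N^{-1}K_{t_k}e .
\]
Then $\langle\MD X_{t_k},\pi\rangle_\fH=e$, and (M2) gives $\norm\pi_{1,4}\le C\tau^{-\kappa/2}$. By the chain rule and duality,
$\E[Z\,e\cdot D\varphi(X_{t_k})]=\E[\varphi(X_{t_k})\,\MD^*(Z\pi)]$.
Now use (M1) and H\"older's inequality.
\end{proof}

\section{Consistency and the error representation}

From now on $m\ge2$, and constants may also depend on $m$ and $M_{m+6}$. Write
\[
 \zeta=h+\varepsilon^2,\qquad \bar U=(\bar f,\bar g)=U^{\ba},\qquad \bar w=w^{\ba},\qquad \bar\Gamma=D_a\cH^{\ba}.
\]
The gain from using the action $a$, in continuous time and over one step, is
\begin{align*}
 \bN(s,x,a;\theta)&=\bH^{\ba}(s,x,a;\theta)-\bH^{\ba}(s,x,\ba(s,x);\theta),\\
 \bN_j(x,a;\theta)&=\frac1h\Bigl(\E\Bigl[\int_{t_j}^{t_{j+1}}\br(s,X_s,a;\theta)\dd s+\bar U(t_{j+1},X_{t_{j+1}};\theta)\Bigr]-\bar U(t_j,x;\theta)\Bigr),
\end{align*}
where $X=X^{j,x,a}$.

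\begin{lemma}[Consistency]\label{lem:consistency}
The derivatives of $\bN_j-\bN(t_j)$ in $(x,a,\theta)$ of orders $0,\dots,m+2$ are bounded by $C\zeta$. Those of $\bN_j$ are bounded by $C$.
\end{lemma}

\begin{proof}
By \eqref{eq:kolmogorov}, $(\partial_s+L^a)\bar U+\br=\bN$. Two applications of It\^o's formula give
\[
 \bN_j-\bN(t_j)=\frac1h\,\E\int_{t_j}^{t_{j+1}}\Bigl[(t_{j+1}-s)\bigl(\partial_s+L^a+\tfrac{\varepsilon^2}2\Delta\bigr)\bN+\tfrac{\varepsilon^2}2\Delta\bar U\Bigr](s,X_s,a;\theta)\dd s .
\]
Differentiate under the expectation. The derivatives of $X$ are $O_*(1)$, since the action is constant. After \eqref{eq:kolmogorov} is used for $\partial_sD_x\bar U$, at most $m+4$ derivatives of $D_x\bar U$ in $(x,\theta)$ occur. These are bounded in terms of $M_{m+6}$.
\end{proof}

Given rules $\alpha_j$ as in Section~\ref{sec:ibp}, define
\[
 \bn_j(x;\theta)=\bN_j(x,\alpha_j(x);\theta),\qquad
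 \bP_j(x,a;\theta)=\E\bigl[(U_{j+1}-\bar U(t_{j+1}))(X^{j,x,a}_{t_{j+1}};\theta)\bigr].
\]
Then
\begin{equation}\label{eq:Phi-split}
 \Phi_j=\bar U(t_j)+h\bN_j+\bP_j,\qquad U_j-\bar U(t_j)=h\bn_j+\bP_j(\cdot,\alpha_j(\cdot)).
\end{equation}
Since $U_N=\bar U(T)$, iteration gives the exact representation
\begin{equation}\label{eq:representation}
 \bP_i(x,a;\theta)=\sum_{i<j<N}h\,\E\bigl[\bn_j(X^{i,x,a}_{t_j};\theta)\bigr].
\end{equation}

Write $\partial=h^{-1}D_a$. The scaled action gradient of the payoff of player $j$ is
\begin{equation}\label{eq:Gamma}
 \Gamma_j(x,a):=\partial Q_j(x,a)=w_j(x,a)\cdot(D_a\bN_j+\partial\bP_j)(x,a;t_j,x),
\end{equation}
where $w_j(x,a)=(1,D_zG(t_j,x,\Phi_j^g(x,a)))$.

\section{Feedback cancellation along trajectories}\label{sec:cancellation}

By \eqref{eq:representation} and \eqref{eq:Gamma}, $m$ derivatives of $\Gamma_i$ contain $m+1$ derivatives of the later rules. We now remove the extra derivative. The first-order conditions of the later players make the resulting kernel integrable.

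\begin{proposition}[Estimate without loss of derivatives]\label{prop:key}
Let $h\le\rho$. Suppose that, for $i<j<N$, the rules $\alpha_j\in C_b^\infty(\R^d;A)$ satisfy
\[
 \Gamma_j(x,\alpha_j(x))=0,\qquad\norm{\delta_j}_2\le\rho,\qquad\norm{\delta_j}_{m-1}\le M' .
\]
Then, with $C$ depending also on $M'$,
\begin{equation}\label{eq:key}
 \norm{\Gamma_i-\bar\Gamma(t_i)}_{C_b^m(\R^d\times A)}\le C\Bigl(\zeta+\sum_{i<j<N}\frac{h}{\sqrt{t_j-t_i}}\norm{\delta_j}_m\Bigr).
\end{equation}
\end{proposition}

\begin{proof}
Put $\omega_k=\zeta+\sum_{j>i}h\norm{\delta_j}_k$, so that $\omega_m$ is bounded by the right side of \eqref{eq:key}. Call an order $k$ \emph{low} if $k\le\max\{2,m-1\}$. For low $k$ we have $\norm{\delta_j}_k+\omega_k\le C$, and hence
\begin{equation}\label{eq:tame}
 (1+\omega_m)\,\omega_k\le C\omega_m .
\end{equation}
We use the following count repeatedly. Expand a derivative of order at most $m+1$ of a composition by the chain rule. In a term with no derivative of order $m+1$, at most one factor has an order that is not low, and that order is $m$. Indeed, if one factor has order $m\ge3$, all others have order at most two.

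Let $\nabla^k$ denote any string of $k$ partial derivatives in $(x,a)$, of which at most one is a component of the scaled derivative $\partial$.

\emph{Step 1: derivatives of the sources.}
Write $\bn_j(x)=\widehat\bN(x,\delta_j(x))$ with $\widehat\bN(x,c)=\bN_j(x,\ba(t_j,x)+c)$. The function $\bN$ vanishes identically at $a=\ba$. By Lemma~\ref{lem:consistency}, the partial derivatives of $\widehat\bN$ in $(x,\theta)$ of order at most $m+1$ are therefore $O(\zeta+|c|)$. Every other term in the chain rule contains a derivative of $\delta_j$. Hence, for $k\le m$ and $k+l\le m+1$,
\begin{gather}
 \norm{D_\theta^l\bn_j}_k\le C(\zeta+\norm{\delta_j}_k),\label{eq:n-low}\\
 D^{m+1}\bn_j=D_a\bN_j(\cdot,\alpha_j)\,D^{m+1}\delta_j+O(\zeta+\norm{\delta_j}_m).\label{eq:n-top}
\end{gather}

\emph{Step 2: derivatives of the flow.}
The process $\nabla^kX$ solves \eqref{eq:variation}. Its forcing consists of products of lower derivatives of $X$ with derivatives of $b$, $\sigma_\mu$ and $\alpha_j$ of order at most $k$. The derivatives of $\alpha_j$ occur only in $\phi$, and only on step $j$. An explicit factor $h^{-1}$ occurs only in $\phi$, and only on the first step, whose length is $h$. Induction on $k$ with \eqref{eq:gronwall} gives
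\begin{equation}\label{eq:flow-low}
 \nabla^kX_s=O_*(1)\quad\text{for low }k\ge1,\qquad \nabla^mX_s=O_*(1+\omega_m).
\end{equation}
In the same way, $\norm{\nabla X_s}_{1,p}\le C_p$. From \eqref{eq:representation}, \eqref{eq:tame}, \eqref{eq:n-low} and \eqref{eq:flow-low} we obtain
\begin{equation}\label{eq:P-low}
 |\nabla^kD_\theta^l\bP_i|\le C\omega_k\qquad(k\le m,\ k+l\le m+1).
\end{equation}
The same bound holds for $\bP_j$ with $j>i$.

Now fix $\nabla^{m+1}=\nabla_0\cdots\nabla_m$, and put
\[
 c_k=D^{m+1}\delta_k(X_{t_k})[\nabla_0X_{t_k},\dots,\nabla_mX_{t_k}]\in\R^{d'}.
\]
The only forcing term for $\nabla^{m+1}X$ that the count does not cover is $D_ab\,c_k$ on step $k$. Since $c_k$ is known at time $t_k$, the solution of \eqref{eq:variation} with this forcing alone is $S^k_sc_k$. Here $S_s^k$ is zero for $s\le t_k$. For $s>t_k$ it is $D_{a'}X_s^{k,y,a'}$ evaluated at $(y,a')=(X_{t_k},\alpha_k(X_{t_k}))$. By linearity and \eqref{eq:gronwall},
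\begin{equation}\label{eq:flow-top}
 \nabla^{m+1}X_{t_j}=\sum_{i<k<j}S^k_{t_j}c_k+O_*(1+\omega_m).
\end{equation}

\emph{Step 3: the coefficient of the top derivative.}
Apply $\nabla^{m+1}$ to \eqref{eq:representation}. By \eqref{eq:tame}--\eqref{eq:flow-top},
\[
 \nabla^{m+1}\bP_i=\sum_{k>i}h\,\E\bigl[D_a\bN_k(X_{t_k},\alpha_k(X_{t_k}))\,c_k\bigr]
 +\sum_{i<k<j}h\,\E\bigl[D\bn_j(X_{t_j})S^k_{t_j}c_k\bigr]+O(\omega_m).
\]
By the Markov property and \eqref{eq:representation} at the index $k$,
\[
 \sum_{j>k}h\,\E\bigl[D\bn_j(X_{t_j})S^k_{t_j}\bigm|\mathcal F_{t_k}\bigr]=h\,\partial\bP_k(X_{t_k},\alpha_k(X_{t_k})).
\]
With $\bR_k(y;\theta)=(D_a\bN_k+\partial\bP_k)(y,\alpha_k(y);\theta)$, it follows that
\begin{equation}\label{eq:P-top}
 \nabla^{m+1}\bP_i=\sum_{k>i}h\,\E\bigl[\bR_k(X_{t_k};\theta)\,c_k\bigr]+O(\omega_m).
\end{equation}
By Lemma~\ref{lem:consistency} and \eqref{eq:P-low}, the functions $\bR_k$, $D_y\bR_k$, $D_\theta\bR_k$ and $D_yD_\theta\bR_k$ are bounded by $C$.

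\emph{Step 4: the cancellation.}
Fix $(x,a)$ and $k>i$. Put $\tau=t_k-t_i$ and
\[
 R_{ik}(y)=w_i(x,a)\cdot\bR_k(y;t_i,x).
\]
This is the scaled marginal value to player $i$ of the action of player $k$. By \eqref{eq:Gamma}, the first-order condition of player $k$ reads
\begin{equation}\label{eq:foc}
 w_k(y,\alpha_k(y))\cdot\bR_k(y;t_k,y)=0\qquad\text{for all }y .
\end{equation}

Let $\kappa=3$. Then $w_i=w_k=(1,0)$, and $\bR_k$ does not depend on $\bar x$. Subtracting \eqref{eq:foc} from $R_{ik}$ leaves an increment of length $\tau$ in $\bar t$. Hence $\norm{R_{ik}}_1\le C\tau$.

Let $\kappa=2$. By \eqref{eq:Phi-split} and \eqref{eq:P-low}, $g_k$ is Lipschitz with constant $C$. Moreover $\Phi_i^g(x,a)=\E[g_k(X_{t_k})]$. Thus $|w_i(x,a)-w_k(y,\alpha_k(y))|\le C(\sqrt\tau+|y-x|)$. Subtracting \eqref{eq:foc} gives $|R_{ik}(y)|\le C(\sqrt\tau+|y-x|)$. We also have $|DR_{ik}|\le C$.

Both $X_{t_k}-x$ and $\norm{\MD X_{t_k}}_\fH$ are $O_*(\sqrt\tau)$. In both cases, therefore,
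\[
 \norm{R_{ik}(X_{t_k})}_{1,p}\le C_p\,\tau^{(\kappa-1)/2}.
\]
Apply Proposition~\ref{prop:ibp} with $\varphi$ a component of $D^m\delta_k$. Take for $Z$ the product of a component of $R_{ik}(X_{t_k})$ and components of $\nabla_0X_{t_k},\dots,\nabla_mX_{t_k}$. This yields
\begin{equation}\label{eq:top-bound}
 \bigl|\E[R_{ik}(X_{t_k})c_k]\bigr|\le C\tau^{-\kappa/2}\tau^{(\kappa-1)/2}\norm{\delta_k}_m=C\tau^{-1/2}\norm{\delta_k}_m .
\end{equation}

\emph{Step 5: conclusion.}
At $\theta=(t_i,x)$,
\[
 \Gamma_i-\bar\Gamma(t_i)=\bar w\cdot D_a(\bN_i-\bN(t_i))+(w_i-\bar w)\cdot D_a\bN_i+w_i\cdot\partial\bP_i .
\]
By \eqref{eq:Phi-split} and \eqref{eq:P-low}, the derivatives of order $k\le m$ of $\Phi_i^g-\bar g(t_i)$ are $O(\omega_k)$. By the chain rule, so are those of $w_i-\bar w$. The first two terms are therefore $O(\omega_m)$ in $C_b^m$.

Apply at most $m$ derivatives to the third term. By \eqref{eq:tame} and \eqref{eq:P-low}, each resulting term is $O(\omega_m)$, unless all $m$ derivatives fall on the arguments $(x,a)$ of $\partial\bP_i$ with $\theta$ fixed. That term is $w_i\cdot\nabla^{m+1}\bP_i$. It is bounded by \eqref{eq:P-top} and \eqref{eq:top-bound}.
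\end{proof}

It remains to pass from the action gradient to the action. Let $\Delta_k$ be the norm of $\Gamma_i-\bar\Gamma(t_i)$ in $C_b^k(\R^d\times A)$.

\begin{lemma}[The optimizer]\label{lem:optimizer}
There is a structural $\eta^\circ>0$ with the following property. Let the later rules be in $C_b^\infty$, and let $\eta_2+\Delta_2\le\eta^\circ$. Then $Q_i(x,\cdot)$ has a unique maximizer $\alpha_i(x)$. We have $\alpha_i\in C_b^\infty$ and
\[
 -D_a\Gamma_i\ge\tfrac\lambda2I,\qquad \operatorname{dist}(\alpha_i,\partial A)\ge\tfrac\lambda2,\qquad\norm{\delta_i}_m\le C(\eta_m+\Delta_m).
\]
For $m\ge3$, the constant depends also on a bound for $\norm{\delta_i}_{m-1}$.
\end{lemma}

\begin{proof}
For small $\Delta_1$, the function $Q_i(x,\cdot)/h$ is $\lambda/2$-strongly concave on $A$. The variational inequality for its maximizer gives
\[
 \tfrac\lambda2|\delta_i(x)|\le|\Gamma_i(x,\ba(t_i,x))|\le\eta_0+\Delta_0 .
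\]
Thus the maximizer has the stated distance from $\partial A$. It solves $\widehat\Gamma(x,\delta_i(x))=0$, where $\widehat\Gamma(x,c)=\Gamma_i(x,\ba(t_i,x)+c)$. The implicit function theorem gives $\alpha_i\in C_b^\infty$.

Differentiate this identity $k$ times, $1\le k\le m$. One term is $D_c\widehat\Gamma\,D^k\delta_i$. Another is $D_x^k\widehat\Gamma(x,\delta_i)$, which is $O(\eta_k+\Delta_k+|\delta_i|)$. Each remaining term is a derivative of $\widehat\Gamma$, of size at most $C(1+\Delta_k)$, times a nonempty product of derivatives of $\delta_i$ of order less than $k$. Hence
\[
 \norm{\delta_i}_k\le C(\eta_k+\Delta_k+\norm{\delta_i}_{k-1}),
\]
with $C$ depending on a bound for $\norm{\delta_i}_{k-1}$. Induction on $k$ completes the proof. For $k\le2$ the required bounds follow from $\eta_2+\Delta_2\le\eta^\circ$.
\end{proof}

\section{Proofs of stability, existence and convergence}

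\begin{proof}[Proof of Theorem~\ref{thm:stability}]
\emph{Step 1: backward construction.}
Take $m=2$ and $M'=1$ in Proposition~\ref{prop:key} and Lemma~\ref{lem:optimizer}. There is a structural $C_0\ge1$ such that
\[
 \Xi_i=C_0\Bigl(\eta_2+\zeta+\sum_{j>i}\frac h{\sqrt{t_j-t_i}}\norm{\delta_j}_2\Bigr)
\]
bounds $\eta_2+\Delta_2$ whenever the proposition applies, and bounds $\norm{\delta_i}_2$ whenever the lemma applies as well. Choose $\gamma$ with $C_0\int_0^\infty s^{-1/2}e^{-\gamma s}\dd s\le\frac12$. Then choose $\eta_*$ with $2C_0e^{\gamma T}\eta_*\le\min\{\rho,\eta^\circ\}$. In particular $h\le\rho$.

Suppose that, for all $j>i$, the maximizer $\alpha_j$ is unique, interior and in $C_b^\infty$, with
\begin{equation}\label{eq:induction}
 \norm{\delta_j}_2\le2C_0e^{\gamma(T-t_j)}(\eta_2+\zeta).
\end{equation}
Then Proposition~\ref{prop:key} applies. Since $s^{-1/2}e^{-\gamma s}$ decreases, comparison of the sum with the integral gives
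\[
 \Xi_i\le2C_0e^{\gamma(T-t_i)}(\eta_2+\zeta)\le\eta^\circ .
\]
Lemma~\ref{lem:optimizer} now extends the induction hypothesis to $j=i$. This constructs an equilibrium. Each maximizer is unique, so backward induction shows that there is no other.

\emph{Step 2: higher derivatives.}
Let $m\ge3$, and assume the estimate for the rules at order $m-1$. It supplies a bound $M'$ that depends on $M_{m+5}$. Proposition~\ref{prop:key} and Lemma~\ref{lem:optimizer} give
\[
 \norm{\delta_i}_m\le C\Bigl(\eta_m+\zeta+\sum_{j>i}\frac h{\sqrt{t_j-t_i}}\norm{\delta_j}_m\Bigr).
\]
The induction \eqref{eq:induction}, with new constants, yields $\norm{\delta_i}_m\le C(\eta_m+\zeta)$. No further smallness is needed.

By \eqref{eq:Phi-split} and \eqref{eq:P-low}, the derivatives of $U_i-\bar U(t_i)$ in $(x,\theta)$ up to order $m$ obey the same bound. Since $V_i(x)=f_i(x;t_i,x)+G(t_i,x,g_i(x))$, part (i) follows.

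\emph{Step 3: passage to the limit.}
Let $\eta_2<\eta_*$ and $\varepsilon=h\to0$. The functions $U_i-\bar U(t_i)$ and $\alpha_i$ are bounded in every $C_b^m$, uniformly in $i$ and $h$. Expanding one step as in Lemma~\ref{lem:consistency}, we find, in every $C_b^m$,
\begin{align}
 h^{-1}(U_i-U_{i+1})&=L^{\alpha_i(x)}U_{i+1}+\br(t_i,x,\alpha_i(x);\theta)+O(h),\label{eq:limit1}\\
 \Gamma_i&=\bigl(1,D_zG(t_i,x,g_{i+1})\bigr)\cdot D_a\bigl(D_xU_{i+1}\,b+\br\bigr)\big|_{\theta=(t_i,x)}+O(h).\label{eq:limit2}
\end{align}
By \eqref{eq:limit1} and the Arzel\`a--Ascoli theorem, a subsequence of the linear interpolations of $(U_i)$ converges to some $U$. The convergence is locally uniform, with all derivatives in $(x,\theta)$.

Form $\cH$ from $U$. By \eqref{eq:limit2}, $\Gamma_i$ converges to $D_a\cH$, so $-D_a^2\cH\ge\frac\lambda2I$ on $A$. Hence the zeros $\alpha_i$ converge locally uniformly to the unique zero $\wha$ of $D_a\cH$ in $A$. It is continuous, has distance at least $\lambda/2$ from $\partial A$, and satisfies $\norm{\wha(t)-\ba(t)}_m\le C_m\eta_m$. Summing \eqref{eq:limit1} and passing to the limit shows that $U$ solves \eqref{eq:kolmogorov} with the feedback $\wha$.

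If $U$ has $k$ time derivatives, then so does $\wha$ by the implicit function theorem. Then $U$ has $k+1$ by \eqref{eq:kolmogorov}. All these time derivatives are bounded, together with their derivatives in $(x,\theta)$. Thus $\wha$ is a smooth feedback, and $U=U^{\wha}$ by It\^o's formula. So $\wha$ is a classical equilibrium.

Finally, the fields in $\cV_3$ involve the feedback only through its values and first spatial derivatives. After a structural decrease of $\eta_*$, the equilibrium $\wha$ is therefore regular.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: existence.}
By H3 and the implicit function theorem, $\ba(t,x)=\alpha_T(x)$ is a smooth feedback. The brackets and the derivatives of $\cH^{\ba}$ are Lipschitz in time. For $S$ near $T$, the feedback $\ba$ is therefore $\lambda/2$-regular on $[S,T]$, and $\eta_2\le C(T-S)$. Since $\eta_*$ does not depend on $S$, Theorem~\ref{thm:stability}(ii) gives a regular classical equilibrium on some $[S_0,T]$.

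\emph{Step 2: convergence and uniqueness.}
A regular classical equilibrium has $\eta_m=0$ for all $m$. Theorem~\ref{thm:stability}(i) therefore gives the assertion (ii) for it. Two regular equilibria on the same interval are limits of the same grid equilibria with $\varepsilon=h$, so they coincide.

Now let $\wha$ be a regular and $\alpha$ an arbitrary classical equilibrium on $[S,T]$. They agree at $T$. Let $t_0$ be the smallest time such that they agree on $[t_0,T]$. If $t_0>S$, Lipschitz continuity in time makes $\alpha$ regular on a larger interval, and the two agree there. Hence $t_0=S$.

Let $I$ be the union of all intervals $[S,T]$ that carry a regular classical equilibrium. These equilibria fit together, and (i) and (ii) follow.

\emph{Step 3: continuation.}
Let $S\in I$ with $0<S\le S_0$, and let $\wha$ be $\lambda$-regular on $[S,T]$. Extend it to earlier times by Seeley's operator \cite{See}, which is bounded on every $C_b^k$. For small $\epsilon$, the extension is a $\lambda/2$-regular feedback on $[(S-\epsilon)^+,T]$ with $\eta_2\le C\epsilon$. By Theorem~\ref{thm:stability}(ii), this interval lies in $I$.

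Apart from the data and $S_0$, the admissible $\epsilon$ depends only on $\lambda$ and on the derivatives of $\wha$ up to order eight. Thus $I$ is relatively open in $[0,T]$, and (iii) follows.
\end{proof}

\section{Sharpness of the bracket conditions}

We prove Theorem~\ref{thm:sharp}. Let $A=[-1,1]$ and
\[
 \dd X^1=a\dd s+\sin^\kappa(X^2)\dd W^1,\qquad\dd X^2=\dd W^2,\qquad\dd X^3=\dd W^1 .
\]
With a large constant $\gamma$ to be fixed below, let
\[
 r=-\tfrac12a^2+\gamma\chi a,\qquad
 \chi=\begin{cases}s-\bar t,&\kappa=3,\\ \sin(\bar x_3-x_3),&\kappa=2.\end{cases}
\]
Here $\sigma_1=(\sin^\kappa x_2,0,1)$ and $\sigma_2=(0,1,0)$. Bracketing $\sigma_1$ with $\sigma_2$ a total of $k$ times gives $((\sin^\kappa)^{(k)}(x_2),0,0)$, of weight $k+1$. The derivatives of $\sin^\kappa$ of orders $1,\dots,\kappa$ have no common zero. So $(\mathrm B_{\kappa+1})$ holds for every feedback.

Since $\chi$ vanishes on the diagonal,
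\begin{equation}\label{eq:example-H}
 \cH(t,x,a)=a\,\partial_1f(t,x;t,x)-\tfrac12a^2,
\end{equation}
where $\partial_1=\partial/\partial x_1$. In particular, $\ba=0$ is an equilibrium for $F=0$.

\subsection{Growing modes}

On the space $L^2$ of $2\pi$-periodic functions of $y$, consider the nonnegative operators
\[
 \sA_l=-\tfrac12\partial_y^2+\tfrac12(l+n\sin^\kappa y)^2,\qquad l\in\{-1,0,1\}.
\]
Define a kernel $\mathsf k$, with Laplace transform $\widehat{\mathsf k}$, by
\begin{alignat*}{3}
 \mathsf k(s)&=\ii\gamma n\,s\,e^{-s\sA_0},&\qquad\widehat{\mathsf k}(z)&=\ii\gamma n\,(z+\sA_0)^{-2},&\qquad&\kappa=3,\\
 \mathsf k(s)&=\tfrac{\gamma n}2\bigl(e^{-s\sA_{-1}}-e^{-s\sA_1}\bigr),&\widehat{\mathsf k}(z)&=\tfrac{\gamma n}2\bigl((z+\sA_{-1})^{-1}-(z+\sA_1)^{-1}\bigr),&&\kappa=2.
\end{alignat*}
The operator $\widehat{\mathsf k}(z)$ is symmetric for the bilinear pairing $\langle u,v\rangle=\int_0^{2\pi}uv\dd y$.

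\begin{lemma}\label{lem:modes}
For $\gamma$ large enough and all large $n$, there are $z_n\in\mathbb C$ and a real unit vector $\psi_n\in L^2$ such that
\[
 \widehat{\mathsf k}(z_n)\psi_n=\psi_n,\qquad\operatorname{Re}z_n\ge\sqrt n,\qquad|z_n|\le Cn,\qquad\norm{\psi_n}_{H^k}\le C_kn^{k+1}.
\]
\end{lemma}

\begin{proof}
Let $\kappa=3$, and let $\psi_n$ be the ground state of $\sA_0$, with eigenvalue $\mu_n$. Testing with a bump function of width $n^{-1/4}$ at $y=0$ gives $\mu_n\le C_0\sqrt n$. Take $z_n=-\mu_n+e^{\ii\pi/4}\sqrt{\gamma n}$ with $\sqrt{\gamma/2}\ge C_0+1$. The Sobolev bounds follow by differentiating $\psi_n''=(n^2\sin^6y-2\mu_n)\psi_n$.

Let $\kappa=2$. Then $\sA_1-\sA_{-1}=2n\sin^2y\ge0$, so $\widehat{\mathsf k}(z)$ is compact and nonnegative for real $z>0$. Let $z=n^{2/3}$, let $v$ be a real bump function of width $n^{-1/3}$ at $y=0$ with unit norm, and put $u=(z+\sA_1)v$. Then $\norm u_{L^2}\le Cn^{2/3}$. From
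\[
 \langle(z+\sA_{-1})^{-1}u,u\rangle\ge2\langle u,v\rangle-\langle(z+\sA_{-1})v,v\rangle
\]
we obtain
\[
 \langle\widehat{\mathsf k}(z)u,u\rangle\ge\tfrac{\gamma n}2\langle(\sA_1-\sA_{-1})v,v\rangle\ge c\gamma n^{4/3}.
\]
For large $\gamma$, the top eigenvalue of $\widehat{\mathsf k}(n^{2/3})$ thus exceeds one. That of $\widehat{\mathsf k}(\gamma n)$ is at most $\frac12$. By continuity, it equals one at some $z_n\in[n^{2/3},\gamma n]$.

Let $\psi_n$ be a corresponding eigenfunction, and put $u_\pm=(z_n+\sA_{\pm1})^{-1}\psi_n$. Then $\norm{u_\pm}_{L^2}\le1$, $\psi_n=\frac{\gamma n}2(u_--u_+)$, and
\[
 u_\pm''=\bigl(2z_n+(n\sin^2y\pm1)^2\bigr)u_\pm-\gamma n(u_--u_+).
\]
The coefficients and their derivatives are $O(n^2)$. Hence $\norm{u_\pm}_{H^k}\le C_kn^k$, which gives the bound for $\psi_n$.
\end{proof}

\subsection{Norm inflation}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Put $\tau_n=n^{-1/4}$, $\epsilon_n=n^{-m-\ell-6}$, $\varphi_n=(z_n+\sA_0)\psi_n$ and
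\[
 F_n(x)=2\epsilon_n\operatorname{Re}\bigl(e^{\ii nx_1}\varphi_n(x_2)\bigr).
\]
By Lemma~\ref{lem:modes} and the Sobolev embedding, $\norm{F_n}_k\le C_k\epsilon_nn^{k+4}$. Thus $\norm{F_n}_{m+\ell}\to0$, and $\norm{F_n}_k\le C\tau_n^{m-k+1}$ for $k\le m$.

Suppose that, for infinitely many $n$, there is a periodic classical equilibrium $\alpha$ on $[T-\tau_n,T]$ with $\sup_t\norm{\alpha(t)}_m\le M$. Constants below may depend on $M$.

\emph{Step 1: smallness of the lower norms.}
Let $a_k=\sup_t\norm{\alpha(t)}_k$. The derivatives of the closed-loop flow up to order $m$ have bounded moments, and the running payoff is $\alpha(\gamma\chi-\alpha/2)$. Hence
\[
 \norm{f(t,\cdot\,;\theta)}_k\le C(\norm{F_n}_k+\tau_na_k),\qquad k\le m,
\]
and the same holds for the derivatives of $f$ in $\bar x$. In particular, $|\partial_1f|<1$ for large $n$. By \eqref{eq:example-H}, $\alpha(t,x)=\partial_1f(t,x;t,x)$. Therefore $a_{k-1}\le C(\tau_n^{m-k+1}+\tau_na_k)$. Downward induction gives
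\[
 a_k\le C\tau_n^{m-k},\qquad\norm{f(t,\cdot\,;\theta)}_k\le C\tau_n^{m-k+1}.
\]
By the Leibniz rule, the quadratic term $\mathfrak q=\alpha\,\partial_1f-\frac12\alpha^2$ satisfies
\begin{equation}\label{eq:quadratic}
 \norm{\mathfrak q(t,\cdot\,;\theta)}_{m-1}\le C\tau_n^{m}.
\end{equation}

\emph{Step 2: a Volterra equation for one mode.}
Let $P_s$ be the semigroup of the diffusion with $a=0$. It commutes with $\partial_1$. On functions $e^{\ii(nx_1+lx_3)}v(x_2)$ it acts as $e^{-s\sA_l}$ on $v$. By \eqref{eq:kolmogorov},
\begin{equation}\label{eq:duhamel}
 f(t,\cdot\,;\theta)=P_{T-t}F_n+\int_t^TP_{s-t}\bigl[\gamma\chi\alpha+\mathfrak q\bigr](s,\cdot\,;\theta)\dd s .
\end{equation}
Let $\mathcal Q(\tau,x)$ be the contribution of $\mathfrak q$ at $t=T-\tau$ and $\theta=(t,x)$. Let $\Pi\phi(y)$ be the mean of $e^{-\ii nx_1}\phi(x_1,y,x_3)$ over $(x_1,x_3)$. Since $\mathfrak q$ does not depend on $\bar x_1$, we may integrate by parts $m-1$ times in $x_1$ and use \eqref{eq:quadratic}. This gives
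\begin{equation}\label{eq:Q-bound}
 \norm{\Pi\mathcal Q(\tau)}_{L^2}\le Cn^{1-m}\tau_n^m,\qquad0\le\tau\le\tau_n .
\end{equation}

Put $\theta=(t,x)$ in \eqref{eq:duhamel} and apply $\Pi\partial_1$. For $\kappa=2$, expand the sine in $\chi$ into exponentials. Then $u(\tau)=\Pi\alpha(T-\tau)$ satisfies
\[
 \mathcal R(\tau):=u(\tau)-\int_0^\tau\mathsf k(\tau-s)u(s)\dd s-\ii n\epsilon_ne^{-\tau\sA_0}\varphi_n=\ii n\,\Pi\mathcal Q(\tau),\qquad0\le\tau\le\tau_n .
\]
Extend $u$ by zero, and define $\mathcal R$ by the same expression for $\tau>\tau_n$. There we have $\norm{\mathcal R(\tau)}_{L^2}\le Cn(1+\tau)$.

\emph{Step 3: testing against the growing mode.}
Take the Laplace transform at $z_n$ and pair it with $\psi_n$. The terms containing $u$ cancel, by the symmetry of $\widehat{\mathsf k}(z_n)$ and Lemma~\ref{lem:modes}. What remains is
\[
 \langle\widehat{\mathcal R}(z_n),\psi_n\rangle=-\ii n\epsilon_n .
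\]
By \eqref{eq:Q-bound} and $\operatorname{Re}z_n\ge\sqrt n$, we conclude that
\[
 n^{-m-\ell-6}=\epsilon_n\le Cn^{1-m-m/4}+Ce^{-n^{1/4}}.
\]
This is false for large $n$, because $m/4>\ell+7$. The infimum in the theorem therefore tends to infinity.

\emph{Step 4: failure of stability.}
Suppose that Theorem~\ref{thm:stability} held under $(\mathrm B_{\kappa+1})$. Take $\ell=7$ and $\ba=0$. Then $M_{m+6}$ is bounded along the sequence $F_n$, and $\eta_m\le C\norm{F_n}_{m+1}\to0$. For large $n$ the grid equilibria would be unique, hence periodic, and bounded in every $C_b^k$ uniformly in $h$.

The compactness argument in Step~3 of the proof of that theorem uses no bracket condition. It would give periodic classical equilibria on $[0,T]$ with $\sup_t\norm{\alpha(t)}_m\to0$. This contradicts what we have just proved.
\end{proof}

\appendix

\section{Proof of the bracket estimate}\label{app:brackets}

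\begin{proof}[Proof of Lemma~\ref{lem:brackets}]
Let $I_\tau(\xi)$ be the middle expression in the lemma, and normalize $W_t=0$. Note that $(\mathrm B_2)$ implies $(\mathrm B_3)$, so the latter holds for $\bar b$ in every case. For a smooth field $Y$, It\^o's formula gives
\begin{equation}\label{eq:ito-bracket}
 \dd\bigl(K_sY(s,\widetilde X_s)\bigr)=\sum_\mu K_s[\sigma_\mu,Y]\dd W_s^\mu+K_s\,\mathcal L_\beta Y\dd s,
\end{equation}
where
\[
 \mathcal L_\beta Y=\partial_tY+\Bigl[\beta-\tfrac12\sum_\mu(D\sigma_\mu)\sigma_\mu,\,Y\Bigr]+\tfrac12\sum_\mu[\sigma_\mu,[\sigma_\mu,Y]].
\]
Also $\sup_s(|K_s|+|K_s^{-1}|)=O_*(1)$.

\emph{Step 1: one short interval.}
Fix a unit vector $\xi$. With all fields evaluated at $(t,x)$, let
\[
 p^\nu_s=\xi\cdot\Bigl(\sigma_\nu+(s-t)\mathcal L_{\bar b}\sigma_\nu+\sum_\mu[\sigma_\mu,\sigma_\nu]W^\mu_s+\sum_{\iota,\mu}[\sigma_\iota,[\sigma_\mu,\sigma_\nu]]\int_t^sW^\iota\dd W^\mu\Bigr).
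\]
Apply \eqref{eq:ito-bracket} to $\sigma_\nu$ and then to $[\sigma_\mu,\sigma_\nu]$. Since $|\mathcal L_\beta\sigma_\nu-\mathcal L_{\bar b}\sigma_\nu|\le C\rho_0$, we get
\begin{equation}\label{eq:taylor}
 \xi\cdot K_s\sigma_\nu(s,\widetilde X_s)=p_s^\nu+O_*\bigl((s-t)^{3/2}+\rho_0(s-t)\bigr).
\end{equation}

For $l\le1$ let $\mathcal Z=\int_t^{t+l}\sum_\nu(p^\nu_s)^2\dd s$. The constants, the increments and the double integrals are mutually orthogonal in $L^2(\Prob)$. Moreover $\int_0^l(c_1+sc_2)^2\dd s\ge c(lc_1^2+l^3c_2^2)$. The field $\mathcal L_{\bar b}\sigma_\nu$ differs from $\partial_t\sigma_\nu+[\sigma_0,\sigma_\nu]$ by double brackets that also occur in $p^\nu$. Hence $(\mathrm B_3)$ gives $\E\mathcal Z\ge cl^3$.

Hypercontractivity in the Wiener chaoses of order at most two gives $\norm{p_s^\nu}_{L^4}\le3\norm{p_s^\nu}_{L^2}$. Thus $\E\mathcal Z^2\le81(\E\mathcal Z)^2$. By the Paley--Zygmund inequality, $\Prob(\mathcal Z\ge cl^3/2)\ge1/324$.

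The error in \eqref{eq:taylor} has norm $O_*(l^{3/2}(\sqrt l+\rho_0))$ in $L^2(t,t+l)$. By Chebyshev's inequality, we can fix structural $\rho_0$ and $l_0$ such that
\begin{equation}\label{eq:one-block}
 \Prob\bigl(I_l(\xi)^2\ge cl^3/8\bigr)\ge c_0:=1/648\qquad(l\le l_0),
\end{equation}
uniformly in the starting point and in $\xi$.

\emph{Step 2: many short intervals.}
Divide $[t,t+\tau]$ into $n\ge T/l_0$ equal parts. At a left endpoint $s$, apply \eqref{eq:one-block} conditionally, with the unit vector in the direction of $K_s^\top\xi$. Since $|K_s^\top\xi|\ge|K_s^{-1}|^{-1}$, the Markov property gives
\[
 \Prob\bigl(I_\tau(\xi)^2<c\tau^3n^{-5}/8\bigr)\le(1-c_0)^n+\Prob\Bigl(\sup_s|K_s^{-1}|>n\Bigr).
\]
The right side decays faster than any power of $n$. Therefore, uniformly in deterministic $\xi\ne0$,
\begin{equation}\label{eq:isotropic}
 \tau^{3/2}|\xi|/I_\tau(\xi)=O_*(1).
\end{equation}

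\emph{Step 3: the weighted norm.}
Define $I^0(\xi)$ like $I_\tau(\xi)$, with $K_s\sigma_\nu$ replaced by $\sigma_\nu+\sum_\mu[\sigma_\mu,\sigma_\nu]W_s^\mu$. By \eqref{eq:taylor},
\begin{equation}\label{eq:first-order}
 |I_\tau(\xi)-I^0(\xi)|\le\Lambda\tau^{3/2}|\xi|\qquad\text{for all }\xi .
\end{equation}
This proves the upper bound of the lemma.

For fixed $\xi$ and $\nu$, the function under the square in $I^0(\xi)$ is $c_1+c_2\mathcal W_s$. Here $\mathcal W$ is a scalar Brownian motion, $c_1=\xi\cdot\sigma_\nu$, and $c_2^2=\sum_\mu(\xi\cdot[\sigma_\mu,\sigma_\nu])^2$. Consider the Gram matrix of $1$ and $\mathcal W$ in $L^2(0,1)$. Its trace has all moments. Expansion in cosines shows that its determinant is $\sum_{k\ge1}(\pi k)^{-2}\mathcal N_k^2$, with independent standard normal variables $\mathcal N_k$. This sum has all negative moments, so the inverse Gram matrix is $O_*(1)$.

By Brownian scaling, $|\xi|_\tau\le\Lambda_\xi I^0(\xi)+\tau^{3/2}|\xi|$, where $\Lambda_\xi=O_*(1)$ uniformly in $\xi$. Together with \eqref{eq:isotropic} and \eqref{eq:first-order}, this gives $|\xi|_\tau/I_\tau(\xi)=O_*(1)$, uniformly in deterministic $\xi\ne0$.

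Finally, apply (M3) to the matrix of the quadratic form $I_\tau^2$ in a basis that is orthonormal for $|\cdot|_\tau$. This gives the lower bound for all $\xi$ simultaneously.
\end{proof}

\end{document}
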